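\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathbf{M}}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of Hybrid Avoidance of a Spherical Obstacle in Dimension $n\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single integrator in $\real^n$, $n\ge2$, and one spherical obstacle not containing the target, we give a short proof that the hybrid controller of Berkane, Bisoffi and Dimarogonas is safe, makes the target globally asymptotically stable, and can be tuned to alter the nominal feedback only near the obstacle. The whole original parameter range is covered. The avoidance flow set is the one used in their proof and in their journal paper; its first printed formula contains a slip, with which the theorem would be false. The argument rests on one monotone angle and one invariant ball, and it needs no tangent cones and no invariance or stability theorem for hybrid systems.
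\end{abstract}

\section{Introduction}
A vehicle that must reach a target around a bounded obstacle cannot be stabilized globally by a continuous time-invariant feedback. Navigation functions \cite{koditschek}, for instance, leave out a set of initial conditions of measure zero. Switching with hysteresis removes this difficulty, as shown in the plane in \cite{sanfelice}. Berkane, Bisoffi and Dimarogonas \cite{source} designed a controller of this kind for a ball in $\real^n$, and later extended it to several ellipsoids \cite{journal}.

The proof of the main theorem of \cite{source} goes through seven lemmas. It lists the tangent cones of the flow sets and of an auxiliary line-of-sight region in eighteen cases, and it invokes a forward invariance theorem \cite[Thm.~4.3]{chai} and a stability theorem for systems with finitely many events \cite[Thm.~31]{goebel2009}. The closest shorter analysis that we know is due to Cheniouni, Berkane and Tayebi \cite{cheniouni} and concerns a different controller for one ball. Following \cite{journal}, it tests tangency only outside the jump set, and it proves stability by a local argument. It still relies on tangent cones, on the existence result \cite[Prop.~6.10]{goebel2012}, and on the cone separation lemma of \cite{source}.

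In this note, we prove the theorem of \cite{source} directly from the definition of a solution, under the original assumptions and with one misprinted set corrected (Remark~\ref{rem:slip}). Three observations shorten the proof.
\begin{itemize}
\item The avoidance flow set is cut out of the free space by three inequalities. Two are strict when the controller switches to avoidance, and they stay strict. The third must therefore end the maneuver, and no description of the boundary is needed.
\item At that moment the vehicle is in a ball that contains the target and misses the set where avoidance is triggered. By convexity it never switches again. This ball takes the place of the line-of-sight region.
\item One inequality shows that an avoidance mode is always available, and replaces the separation of cones.
\end{itemize}

Several ingredients are borrowed, though all are proved here. The bound of three jumps, the conserved and monotone quantities of the avoidance mode, the estimate excluding its equilibria, and the location of its exit points appear in \cite{source}. As in \cite{cheniouni}, we check existence of flows only outside the jump set and treat stability locally. The continuation of maximal solutions is the standard argument behind \cite[Prop.~2.10]{goebel2012}.

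Sections~\ref{sec:prelim}--\ref{sec:controller} set up the notation, the problem and the controller. Section~\ref{sec:main} proves the theorem from three lemmas, whose proofs form the appendix. Section~\ref{sec:example} works out one solution.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\B_\rho(c)$ for the closed ball with center $c$ and radius $\rho$, and $\overline{\mathcal S}$ for the closure of $\mathcal S$. For $z\neq0$, let $\pi^\perp(z):=I_n-zz^\top/\|z\|^2$. A set such as $\{x: f(x)>0\}$ is shortened to $\{f>0\}$.

Solutions of a hybrid system
\[
\dot X=\mathbf F(X),\ X\in\F,\qquad X^+\in\mathbf J(X),\ X\in\J,
\]
with $\F$ and $\J$ closed, are understood as in \cite[Def.~2.6]{goebel2012}. Thus $X(t,j)$ starts in $\F\cup\J$ and is defined for $t$ in consecutive intervals $I_0,I_1,\dots$, where $j$ counts the jumps. On each $I_j$ of positive length, it lies in $\F$ and solves the differential equation. At the common endpoint of $I_j$ and $I_{j+1}$, it jumps from some $X\in\J$ to a point of $\mathbf J(X)$. Solutions need not be unique. A solution is \emph{maximal} if it has no proper extension, and \emph{complete} if $t+j$ is unbounded on its domain.

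A subset of $\F\cup\J$ is \emph{forward invariant} if all maximal solutions starting in it are complete and remain in it. A compact set is \emph{globally asymptotically stable} if it is Lyapunov stable and all maximal solutions are complete and converge to it.

\section{Problem Formulation}\label{sec:problem}
The vehicle obeys $\dot x=u$ in $\real^n$, $n\geq2$. The target is the origin and the obstacle is $\B_\epsilon(c)$.
\begin{assumption}\label{ass:obstacle}
$0<\epsilon<\|c\|$.
\end{assumption}
With $r(x):=\|x-c\|$, the free space is $\W:=\{r\ge\epsilon\}$. The feedback should keep $x$ in $\W$, stabilize the origin from all of $\W$, and equal the nominal law $u=-k_0x$ outside a prescribed neighborhood of the obstacle.

\section{The Hybrid Control Algorithm}\label{sec:controller}
We recall the controller of \cite{source}, with its sets written as scalar inequalities. It has a stabilization mode $m=0$ and two avoidance modes $m=\pm1$, with gains $k_m>0$:
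\[
u=\kappa(x,m):=\begin{cases}-k_0x,&m=0,\\
-k_m\pi^\perp(x-c)(x-p_m),&m=\pm1.\end{cases}
\]
Here $p_1\ne c$ is any point such that $p_1-c$ makes an angle $\theta$ with $-c$, and $p_{-1}$ is its mirror image in the line through $0$ and $c$. Equivalently, for some $\ell>0$ and some unit vector $w\perp c$,
\begin{equation}\label{eq:v}
p_m=c+\ell v_m,\quad v_m:=-\cos(\theta)\frac{c}{\|c\|}+m\sin(\theta)w .
\end{equation}
For $m=\pm1$ and $\nu>0$, define
\[
b_m(x):=\frac{v_m^\top(x-c)}{r(x)},\qquad h_\nu(x):=\|x\|^2-2\nu c^\top x .
\]
Then $b_m\in[-1,1]$ is the cosine of the angle between $x-c$ and $v_m$, and $\{h_\nu\le0\}$ is the ball $\B_{\|\nu c\|}(\nu c)$. The \emph{helmets} of \cite{source} are the compact sets
\[
\mathcal H(\rho,\nu):=\overline{\{\epsilon<r\le\rho,\ h_\nu>0\}},
\]
on which $\epsilon\le r\le\rho$ and $h_\nu\ge0$. The closed loop is
\begin{subequations}\label{eq:system}
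\begin{align}
&\dot x=\kappa(x,m),\quad \dot m=0, && x\in\F_m,\\
&x^+=x,\quad m^+\in\M(x,m), && x\in\J_m.
\end{align}
The data of the stabilization mode are
\begin{align}
&\J_0:=\mathcal H(\epsilon_s,1/2),\qquad \F_0:=\overline{\{r>\epsilon\}\setminus\J_0},\\
&\M(x,0):=\{m'\in\{-1,1\}:|b_{m'}(x)|\le\cos\bar\psi\},\label{eq:M}
\end{align}
and those of the avoidance modes $m=\pm1$ are
\begin{align}
&\F_m:=\mathcal H(\epsilon_h,\mu)\cap\{b_m\ge-\cos\psi\},\label{eq:Fm}\\
&\J_m:=\overline{\{r>\epsilon\}\setminus\F_m},\qquad \M(x,m):=\{0\}.\label{eq:Jm}
\end{align}
\end{subequations}
The admissible parameters are exactly those of \cite[Ass.~2]{source}.
\begin{assumption}\label{ass:parameters}
The parameters satisfy
\begin{gather*}
\epsilon<\epsilon_s<\epsilon_h<\sqrt{\epsilon\|c\|},\qquad \mu_{\min}<\mu<1/2,\\
0<\theta<\theta_{\max},\qquad 0<\psi<\bar\psi<\min(\theta,\pi/2-\theta),
\end{gather*}
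where
\begin{align}
\mu_{\min}&:=\frac{\epsilon_h^2+\|c\|^2-2\epsilon\|c\|}{2\|c\|(\|c\|-\epsilon)},\label{eq:mumin}\\
\theta_{\max}&:=\arccos\frac{\epsilon_h^2+(1-2\mu)\|c\|^2}{2(1-\mu)\epsilon\|c\|}.\label{eq:thetamax}
\end{align}
\end{assumption}
Every $\epsilon_h\in(\epsilon,\sqrt{\epsilon\|c\|})$ is smaller than $\|c\|$ and can be completed to an admissible choice. Indeed, $\epsilon_h>\epsilon$ gives $\mu_{\min}>0$, and $\epsilon_h^2<\epsilon\|c\|$ gives $\mu_{\min}<1/2$. The fraction in \eqref{eq:thetamax} is positive because $\mu<1/2$, and is less than one because $\mu>\mu_{\min}$. Hence $\theta_{\max}\in(0,\pi/2)$.

\begin{remark}\label{rem:slip}
The set \eqref{eq:Fm} is a helmet with one open half-cone removed. This is the set whose boundary and tangent cones are used in \cite[Sec.~V-A]{source}, and it is how the set is defined in \cite[Eq.~(26)]{journal}. Read literally, the formula \cite[Eq.~(18e)]{source} imposes $b_m\le0$ as well. This must be a slip, because items i) and ii) of Theorem~\ref{thm:main} would then fail for all admissible parameters. To see this, take $x=c+\epsilon_sw$. Then $h_{1/2}(x)=\epsilon_s^2$ and $0<b_1(x)=\sin\theta<\cos\bar\psi$. So $x\in\J_0$ and $1\in\M(x,0)$, while the extra condition would put $x$ in $\J_1$. The mode could then alternate between $0$ and $1$ forever at $t=0$.
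\end{remark}

\section{Main Result}\label{sec:main}
Let $\K:=\W\times\{-1,0,1\}$ and $\A:=\{0\}\times\{0\}$. The following is \cite[Thm.~1]{source}.
\begin{theorem}\label{thm:main}
Let $n\ge2$ and let Assumptions~\ref{ass:obstacle}--\ref{ass:parameters} hold. System \eqref{eq:system}, with avoidance flow sets \eqref{eq:Fm}, has these properties.
\begin{itemize}
\item[i)] Every maximal solution is bounded, so it has no finite escape time, and is defined for arbitrarily large $t$. The set $\K$ is forward invariant.
\item[ii)] $\A$ is globally asymptotically stable.
\item[iii)] Given $\epsilon'>\epsilon$, there are admissible parameters for which all flows outside $\B_{\epsilon'}(c)$ use $u=-k_0x$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
For each mode, $\F_m$ and $\J_m$ are closed subsets of $\W$ that together cover $\{r>\epsilon\}$. Hence
\begin{equation}\label{eq:cover}
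\F_m\cup\J_m=\W .
\end{equation}
For $m=\pm1$, we have $\kappa(x,m)=k_m\ell\,\pi^\perp(x-c)v_m$. Taking inner products with $x-c$ and with $v_m$ shows that, along this vector field,
\begin{equation}\label{eq:key}
\dot r=0,\qquad \dot b_m=\frac{k_m\ell}{r}\,(1-b_m^2)\ge0 .
\end{equation}
The appendix derives three facts from \eqref{eq:cover} and \eqref{eq:key}, under the hypotheses of the theorem.

\begin{lemma}\label{lem:jumps}
Every solution has at most three jumps.
\end{lemma}
\begin{lemma}\label{lem:time}
There is $T<\infty$ such that no interval of flow with $m=\pm1$ is longer than $T$.
\end{lemma}
\begin{lemma}\label{lem:continue}
From every point of $\K$, it is possible to jump or to flow for a positive time.
\end{lemma}

For item i), note that solutions start and flow in $\K$ by \eqref{eq:cover}, and jumps do not move $x$. So they never leave $\K$. They are bounded, since $\|x\|$ does not increase in mode $0$ and $\|x\|\le\|c\|+\epsilon_h$ on $\F_{\pm1}$. By Lemma~\ref{lem:jumps}, a maximal solution has a last interval $I_j$. Suppose that $t^*:=\sup I_j$ is finite. Since $x$ stays in a compact subset of $\W$, its velocity is bounded, and it has a limit in $\W$ at $t^*$. Maximality forces $t^*\in I_j$, and then Lemma~\ref{lem:continue} extends the solution, a contradiction. Thus $I_j$ is unbounded.

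For item ii), Lemma~\ref{lem:time} shows that $m=0$ on this unbounded interval. There $\dot x=-k_0x$, so the solution converges to $\A$. Moreover, a solution that starts at distance less than $\min(1,\|c\|-\epsilon_s)$ from $\A$ has $m=0$ and moves straight toward the origin without meeting $\J_0\subset\B_{\epsilon_s}(c)$. Its distance to $\A$ never increases, so $\A$ is stable.

For item iii), choose admissible parameters with $\epsilon_h<\epsilon'$. Then $\F_{\pm1}\subset\B_{\epsilon'}(c)$, so only mode $0$ can flow outside this ball. \hfill$\square$

\begin{remark}
The lemmas also give a uniform exponential bound. The quantity $e^{k_0t}\|x\|$ is constant in mode $0$ and across jumps. There are at most two avoidance intervals, and each multiplies it by at most $Q:=e^{k_0T}(\|c\|+\epsilon_h)/(\|c\|-\epsilon_h)$. So $\|x(t,j)\|\le Q^2e^{-k_0t}\|x(0,0)\|$ along every solution.
\end{remark}

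\section{Numerical Example}\label{sec:example}
This example is not needed for the proof; it shows that three jumps can occur. Take $c=(4,0)$, $\epsilon=1$, $w=(0,1)$, $\ell=1$ and unit gains. The values $\epsilon_s=1.25$, $\epsilon_h=1.5$, $\mu=0.48$, $\theta=\pi/6$, $\psi=\pi/12$ and $\bar\psi=\pi/8$ are admissible, since $\mu_{\min}\approx0.427$ and $\cos\theta_{\max}\approx0.695$.

A solution from $x=(10.5,0)$, $m=1$ jumps at once to mode $0$ and reaches $\J_0$ at $(5.25,0)$ when $t=\ln2$. Both avoidance modes are allowed there; take $m=1$. The vehicle follows the circle $r=1.25$ until $h_\mu=0$, which happens at $x\approx(3.47,1.13)$. Meanwhile $b_1$ rises from $-\sqrt3/2$ to about $0.820$. By \eqref{eq:key}, $\operatorname{artanh}b_1$ grows at the constant rate $0.8$, so the arc takes about $3.09$ time units. After the third jump the vehicle heads straight to the origin.

\section*{Appendix}

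\subsubsection{Proof of Lemma~\ref{lem:jumps}}
Suppose that a solution jumps from mode $0$ to a mode $m=\pm1$ at position $x'$, and makes its next jump, back to mode $0$, at position $x''$. Since $x'\in\J_0$ and $m\in\M(x',0)$, \eqref{eq:key} gives
\begin{gather*}
r(x'')=r(x')\le\epsilon_s<\epsilon_h,\\
b_m(x'')\ge b_m(x')\ge-\cos\bar\psi>-\cos\psi .
\end{gather*}
If also $h_\mu(x'')>0$, then all points near $x''$ with $r>\epsilon$ would lie in $\F_m$. By \eqref{eq:Jm}, this contradicts $x''\in\J_m$. Hence $x''$ lies in the ball $\D:=\{h_\mu\le0\}$.

This ball is convex and contains the origin, so the flow $\dot x=-k_0x$ does not leave it. It is also disjoint from $\J_0$. Indeed, a common point would satisfy $h_\mu\le0\le h_{1/2}$, so
\[
\|x\|^2\le2\mu\,c^\top x\le2\mu\|x\|^2 .
\]
As $2\mu<1$, this forces $x=0$, whereas $r(0)=\|c\|>\epsilon_s$. The jump at $x''$ is therefore the last one. Jumps alternate between leaving and entering mode $0$, so the longest possible sequence of values of $|m|$ is $1,0,1,0$. \hfill$\square$

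\subsubsection{Proof of Lemma~\ref{lem:time}}
Let $m=\pm1$ and $x\in\F_m$. Then $b_m(x)\ge-\cos\psi>-1$. If $b_m(x)=1$, then $x=c+rv_m$ with $\epsilon\le r\le\epsilon_h$, and \eqref{eq:v} and \eqref{eq:thetamax} give
\begin{align*}
h_\mu(x)&=r^2+(1-2\mu)\|c\|^2-2(1-\mu)r\|c\|\cos\theta\\
&\le 2(1-\mu)\epsilon\|c\|(\cos\theta_{\max}-\cos\theta)<0,
\end{align*}
which is impossible in $\F_m$. So $b_m^2<1$ on the compact set $\F_m$. By \eqref{eq:key}, there is $\delta>0$ such that $\dot b_m\ge\delta$ on $\F_m$ for both $m=\pm1$. Since $|b_m|\le1$, we can take $T=2/\delta$. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:continue}}
Let $(x,m)\in\K$. If $x\in\J_m$, a jump is possible provided that $\M(x,m)\ne\emptyset$. This is trivial for $m=\pm1$. For $m=0$, it follows from \eqref{eq:M} and
\begin{align*}
|b_1|+|b_{-1}|&=\max_\pm|b_1\pm b_{-1}|\le\max_\pm\|v_1\pm v_{-1}\|\\
&=2\max(\cos\theta,\sin\theta)<2\cos\bar\psi .
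\end{align*}

If $x\notin\J_m$, let $\xi$ be the local solution of $\dot\xi=\kappa(\xi,m)$ with $\xi(0)=x$; the field is smooth near $x$. For small $t\ge0$, $\xi(t)$ avoids the closed set $\J_m$. By \eqref{eq:cover}, it then lies in $\F_m$ provided that $r(\xi(t))\ge\epsilon$. This holds by continuity if $r(x)>\epsilon$, and by \eqref{eq:key} if $m=\pm1$.

There remains the case $m=0$, $r(x)=\epsilon$. Here $h_{1/2}(x)\le0$, for otherwise all nearby points with $r>\epsilon$ would lie in $\J_0$, and so would their limit $x$. Since $\xi(t)=e^{-k_0t}x$,
\[
(x-c)^\top(\xi(t)-c)=\epsilon^2-(1-e^{-k_0t})\,h_{1/2}(x)\ge\epsilon^2,
\]
and the Cauchy--Schwarz inequality gives $r(\xi(t))\ge\epsilon$. \hfill$\square$

\end{document}
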